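# Approximating Constant-horizon Constrained POMDP in Near-optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained and chance-constrained partially observable Markov decision processes, (C)C-POMDP, model planning under uncertainty with a budget on expected penalty or on the probability of failure. For a constant horizon, Khonji, Jasour and Williams gave a fully polynomial time approximation scheme (FPTAS) that runs in $O(n^3/\epsilon)$ time, where $n$ is the number of histories that end with an action. We give a deterministic FPTAS that runs in $O(\frac n\epsilon\log^6\frac{nC}{\epsilon})$ time, where $C$ is the budget after risks are scaled to integers. The budget is never exceeded. We also show that, under the Strong Exponential Time Hypothesis, neither the exponent of $n$ nor that of $1/\epsilon$ can be lowered. The algorithm applies to budgeted longest paths in any acyclic graph, so the same bound holds for tree knapsack, multiple-choice knapsack and 0-1 knapsack.

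## 1 Introduction

An agent with noisy sensors and actuators is commonly modeled as a *partially observable Markov decision process* (POMDP) [Kaelbling *et al.*, 1998]. When resources or safety matter, one also bounds an expected penalty, which gives *constrained* POMDP (C-POMDP) [Poupart *et al.*, 2015], or the probability of failure, which gives *chance-constrained* POMDP (CC-POMDP) [Santana *et al.*, 2016].

Khonji *et al.* [2019] showed that finding an optimal deterministic policy for either model is NP-hard already at horizon two. They cast both as a knapsack problem on an And-Or tree, called MPKP. Their main theorem is an FPTAS for MPKP that runs in $O(n^3/\epsilon)$ time on trees with $n$ And nodes. Khonji [2023] extended this study to durative actions. McMahan [2024] gave an FPTAS for fully observable models whose horizon is part of the input, with a running time of high degree in the number of states.

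Faster schemes are known for related problems. For 0-1 knapsack, a special case of MPKP, the known bounds include $\widetilde O(n^{3/2}/\epsilon)$ [Chan, 2018] and $\widetilde O(n+\epsilon^{-2})$ [Chen *et al.*, 2024; Mao, 2024]. The latter was recently improved to $\widetilde O(n+\epsilon^{-\rho})$, where $\rho<2$ is the exponent of $(\min,+)$-convolution [Chen *et al.*, 2026]. Chen *et al.* [2024] list the existence of an $\widetilde O(n/\epsilon)$ scheme for knapsack as an open problem.

For restricted shortest paths in a graph with $m$ edges and vertex set $V$, the classical line of work reaches $\widetilde O(m|V|/\epsilon)$ [Hassin, 1992; Lorenz and Raz, 2001]. Ashvinkumar *et al.* [2025] improved the dependence on the graph by allowing a small budget violation and a higher power of $1/\epsilon$. Ashvinkumar [2026] then gave a deterministic approximation algorithm whose time is near-linear in the size of a directed graph.

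This work gives a deterministic FPTAS for MPKP that is near-linear in $n$ and in $1/\epsilon$ *simultaneously* and never exceeds the budget (Theorem 5.8). To our knowledge, no such bound has been published even for 0-1 knapsack. For MPKP, both exponents are optimal under the Strong Exponential Time Hypothesis (SETH). In particular, SETH rules out a bound of the form $\widetilde O(n+\mathrm{poly}(1/\epsilon))$, as the proof of Theorem 4.2 shows. Unlike the bound of Khonji *et al.*, our operation count depends on the bit length of the budget. The dependence is quadratic, up to logarithmic factors.

A standard FPTAS loses a little reward at each of $n$ steps and must therefore work at precision $\epsilon/n$. Our algorithm maintains a polygonal lower bound on the risk needed for each level of reward. It charges error to a corner of the polygon only when a side at that corner has grown by a constant factor, or when the angle of the corner has been halved. This happens only logarithmically many times.

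Several ingredients have precedents. Traversing the tree from left to right goes back to Johnson and Niemi [1983]. Approximating the whole trade-off function follows Chan [2018]. Kellerer *et al.* [2003] avoid accumulating error for subset sum by keeping the extreme sums in each interval. Slope bisection is a classical rule for approximating a convex function [Rote, 1992], and extremes in fixed directions are known to merge without added error [Agarwal *et al.*, 2013]. The new part is a staged, local use of these ideas on functions that are not convex.

Sec. 2 defines the problems and Sec. 3 reduces them to a path problem. Sec. 4 proves the lower bound. Sec. 5 presents the algorithm and does not depend on Sec. 4.

## 2 Problem Definition

We use the models of Khonji *et al.* [2019]. A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $O(o,s)$, rewards $U(s,a)\ge0$, an initial belief $b_0$, and a horizon $h$. A *conditional plan* prescribes at most one action after each action-observation history that it reaches, for up to $h$ steps. Execution stops where no action is prescribed.

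**Definition 2.1 ((C)C-POMDP).** *Find a conditional plan of maximum expected reward subject to one constraint. In C-POMDP, the expected sum of penalties $U'(s,a)\ge0$ is at most $C'$. In CC-POMDP, the probability of visiting a set $\mathcal R\subset\mathcal S$ is at most $\Delta$.*

**Definition 2.2 (MPKP).** *We are given a budget $C$ and a tree whose levels alternate between Or nodes and And nodes. The root is an Or node, and every Or node has a child. Each of the $n$ And nodes $j$ has a reward $u_j\ge0$ and a risk $r_j\ge0$. A set of And nodes* reaches *an Or node if that node is the root or its parent is in the set. The set is a* plan *if it contains at most one child of each reached Or node and no child of any other Or node. Find a plan of maximum total reward whose total risk is at most $C$.*

Our algorithm also allows Or nodes to be marked *mandatory*, meaning that exactly one child must be chosen if the node is reached. Marking all of them enforces full-horizon policies.

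**Definition 2.3 (Budgeted longest path, BLP).** *We are given a budget $C$ and a directed acyclic multigraph with $m$ edges and two vertices $v_0,v_*$. Each edge $e$ has a reward $u_e\ge0$ and a risk $r_e\ge0$. Find a path $\pi$ from $v_0$ to $v_*$ of maximum reward $u(\pi)$ whose risk satisfies $r(\pi)\le C$.*

Risks and budgets in MPKP and BLP are integers, and rewards are rational. We write $\mathrm{OPT}$ for the optimal reward. For $\epsilon\in(0,\frac12]$, a *$(1-\epsilon)$-approximation* is a feasible solution of reward at least $(1-\epsilon)\mathrm{OPT}$. Put
$$\Lambda\triangleq\log_2\frac{(n+1)(C+1)}{\epsilon},$$
with $m$ in place of $n$ for BLP. Upper bounds count arithmetic operations. The sizes of the numbers involved are bounded in Remark 1.

## 3 Path Formulation for (C)C-POMDP

### 3.1 Calculating Reward and Risk

The following reduction is due to Khonji *et al.* [2019]. We restate it with unnormalized beliefs in order to bound the denominators.

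**Lemma 3.1.** *Suppose that all probabilities, all penalties and the budget of a (C)C-POMDP are multiples of $1/D$, for an integer $D$. In $O(n|\mathcal S|^2)$ time one can construct an equivalent MPKP instance with $n=\sum_{t=1}^h|\mathcal A|^t|\mathcal O|^{t-1}$. Its budget is $D^{2h}C'$ for C-POMDP and at most $D^{2h}$ for CC-POMDP.*

*Proof.* The Or nodes are the histories $q$ consisting of fewer than $h$ action-observation pairs. The And nodes are their extensions $qa$. Let $f_q(s)$ be the probability, given the actions of $q$, of receiving the observations of $q$ and ending in state $s$. For the empty history $f_q=b_0$, and
$$f_{qao}(s')=O(o,s')\sum_s f_q(s)T(s,a,s').$$
Set $u_{qa}=\sum_s f_q(s)U(s,a)$. For C-POMDP, set $r_{qa}=\sum_sf_q(s)U'(s,a)$. Summing over a plan gives its expected reward and penalty.

For CC-POMDP, define $\tilde f_q$ by the same recursion, but set its entries in $\mathcal R$ to zero initially and after each step. Set
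$$r_{qa}=\sum_s\tilde f_q(s)\sum_{s'\in\mathcal R}T(s,a,s').$$
This is the probability of following $q$ safely and first entering $\mathcal R$ through action $a$. These events are disjoint within a plan, so the budget is $\Delta-b_0(\mathcal R)$. If this is negative, the instance is infeasible.

All risks are multiples of $D^{-2h}$, so we multiply them and the budget by $D^{2h}$. Each node takes $O(|\mathcal S|^2)$ operations. ∎

### 3.2 From Trees to Paths

**Lemma 3.2.** *MPKP, with or without mandatory nodes, reduces in $O(n)$ time to BLP with $m\le2n$ and the same budget.*

*Proof.* We build a two-terminal network for each node, from the leaves up. The network of an And node $j$ is an edge labeled $(u_j,r_j)$, followed in series by the networks of its children. The network of an Or node consists of the networks of its children in parallel. Unless the node is mandatory, we add a parallel edge labeled $(0,0)$.

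By induction, paths through the network of the root correspond bijectively to plans, with the same reward and risk. There are at most $n$ Or nodes, so $m\le2n$. ∎

## 4 Hardness of Faster Approximation

We use the following theorem in the same way that its authors used it for bicriteria paths. Running times in this section refer to the word RAM.

**Theorem 4.1 ([Abboud *et al.*, 2022]).** *Assume SETH. For all $\gamma,\xi>0$ there is $\theta>0$ such that no algorithm solves the following problem in time $O(N^{1+\gamma-\xi})$. Given $N$ instances of subset sum, each with target $O(N^\gamma)$ and at most $\theta\log N$ numbers, decide whether at least one has a solution.*

**Theorem 4.2.** *Assume SETH, and fix $c\ge1$ and $\eta\in(0,1)$. Let $|M|$ denote the encoding length of a (C)C-POMDP. A $(1-\epsilon)$-approximation cannot be computed*

1. *for MPKP in time $O(n^a\epsilon^{-b}\Lambda^c)$, for any constants $a,b\ge0$ with $\min\{a,b\}<1$;*
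2. *for C-POMDP or CC-POMDP of horizon two in time $O(|M|^c\epsilon^{-(1-\eta)})$;*
3. *for C-POMDP or CC-POMDP of any constant horizon $h>1/\eta$ in time $O(|M|^c+n^{1-\eta}\epsilon^{-1}\Lambda^c)$.*

*Proof.* Take $N$ instances as in Theorem 4.1, with positive targets $Z_i$ and fewer than $k=O(\log N)$ numbers each. Delete every number that exceeds its target. Let $Z=k\max_iZ_i$. Add the number $Z-Z_i$ to instance $i$, and pad with zeros to obtain $z_{i1},\dots,z_{ik}\in[0,Z]$. The original numbers of an instance sum to less than $Z$. Hence instance $i$ has a solution exactly when some of the $z_{ij}$ sum to $Z$.

In each construction below, a plan of positive reward chooses one index $i$ and one set $Y\subseteq\{1,\dots,k\}$. It earns $\sum_{j\in Y}z_{ij}$, and it is feasible exactly when this sum is at most $Z$. An approximation with $\epsilon=1/(2Z)$ therefore decides the problem of Theorem 4.1. Note that $1/\epsilon\le N^{\gamma+o(1)}$.

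For part 1, give the root $N$ And children of zero reward and risk. The $i$-th has $k$ Or children, and the $j$-th of those has one child with reward and risk $z_{ij}$. Let $C=Z$. The supposed algorithm takes time $N^{a+b\gamma+o(1)}$. We have $a+b\gamma<1+\gamma$ for small $\gamma$ if $a<1$, and for large $\gamma$ if $b<1$. This contradicts Theorem 4.1.

For parts 2 and 3, add all-zero instances until $N=|\mathcal A|^{h-1}$ for an integer $|\mathcal A|$. This changes $N$ by at most a constant factor. The state records the actions taken so far, and the first $h-1$ actions spell an index $i$. The last of them leads to a state $(i,j)$ with $j$ uniform in $\{1,\dots,k\}$. This state emits observation $j$, and all other states emit a blank.

Any action in state $(i,j)$ earns $kz_{ij}$. It leads to an absorbing state *fail* with probability $z_{ij}/Z$, and to an absorbing state *done* otherwise. All other rewards are zero. For C-POMDP, let penalties equal rewards and $C'=Z$. For CC-POMDP, let $\mathcal R=\{\textit{fail}\}$ and $\Delta=1/k$. The set $Y$ consists of the observations after which the plan takes an $h$-th action.

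Here $|M|\le N^{3+o(1)}$, $n\le N^{h/(h-1)+o(1)}$ and $\Lambda=O(\log N)$. In part 2, the choice $\gamma=3c/\eta$ gives time $N^{\gamma+o(1)}$. In part 3, the choice $\gamma=3c$ gives time $N^{\gamma+(1-\eta)h/(h-1)+o(1)}$, and $(1-\eta)h<h-1$. Both contradict Theorem 4.1. ∎

## 5 Algorithm

Secs. 5.1–5.4 give an additive approximation for BLP, and Sec. 5.5 turns it into an FPTAS. Until then we assume that $u_e\in[0,1]$ for every edge, that a feasible path exists, and that every vertex is reachable from $v_0$.

### 5.1 Smoothed Risk Profiles

Let $b=\lceil\log_2((m+1)(C+1))\rceil$, and let $L$ be the least positive integer with $(916L+4b+16)2^{-L}\le\epsilon$. Put
$$\delta=2^{-L},\quad d_i=2^i\delta,\quad K=L+b,\quad\sigma=\tfrac1{m+1},\quad E_t=16t\delta,\quad E=E_{57L+1}.$$
Then
$$E+4K\delta\le\epsilon,\qquad 2^L=O(\Lambda/\epsilon),\qquad K=O(\Lambda).\tag{1}$$

A *corner* of a continuous piecewise linear function is a point $x$ where the slope strictly increases. Comparing one-sided slopes gives the following fact.

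> (∗) If $F_1\le F_2$ near $x$, $F_1(x)=F_2(x)$, and $F_1$ has a corner at $x$, then so does $F_2$.

Let $g:\mathbb R\to\mathbb R$ be the convex piecewise linear function with $g(0)=0$ whose slope changes from $\sigma2^k$ to $\sigma2^{k+1}$ at $4k\delta$, for $k=0,\dots,K-1$, and changes nowhere else. It is increasing, and
$$g(x)=\sigma x\ \text{ for }x\le0,\qquad g(4K\delta)\ge4\delta\sigma2^K>C.\tag{2}$$
For a vertex $v$, define
$$W_v(x)\triangleq\min_{\pi:\,v_0\to v}\big[r(\pi)+g(x-u(\pi))\big].$$
This is a smoothed version of the least risk needed to collect reward $x$. A path $\pi$ from $v_0$ to $v$ *certifies* a point $(x,y)$ with error $\zeta$ if
$$r(\pi)+g(x-\zeta-u(\pi))\le y.$$
A set of points is *$\zeta$-certified* at $v$ if each of its points has such a path.

**Lemma 5.1.** *Let $G$ be a continuous function on $(-\infty,1]$ with $G\le W_{v_*}$. Let $\hat x$ be the largest $x\le1$ with $G(x)\le C$. Any path $\pi$ to $v_*$ that certifies $(\hat x,G(\hat x))$ with error $E$ is feasible and satisfies $u(\pi)\ge\min\{\mathrm{OPT},1\}-\epsilon$.*

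*Proof.* An optimal path shows that $W_{v_*}(\min\{\mathrm{OPT},1\})\le C$. So $\hat x$ exists and $\hat x\ge\min\{\mathrm{OPT},1\}\ge0$. Let $y=\hat x-E-u(\pi)$, so that $r(\pi)+g(y)\le C$.

Since $y>-(m+1)$, we have $g(y)>-1$. Thus $r(\pi)<C+1$, and integrality gives $r(\pi)\le C$. Since $g(y)\le C$, Eqn. (2) gives $y<4K\delta$. By (1), $u(\pi)>\hat x-\epsilon$. ∎

It therefore suffices to compute a lower bound $G$ on $W_{v_*}$ whose graph is $E$-certified, and to be able to recover the certificates.

### 5.2 Caps and Summaries

**Slopes.** Let $\Gamma_0=\{\sigma2^k:0\le k\le K\}$. Obtain $\Gamma_{i+1}$ from $\Gamma_i$ by inserting the midpoint of every two consecutive elements. A *class of level $i$* is a pair $\alpha<\beta$ of consecutive elements of $\Gamma_i$. There are $K2^i$ such classes, and each satisfies
$$\beta/\alpha\le1+2^{-i}.\tag{3}$$
The *level* of a slope $\mu\in\Gamma_L$ is the least $j$ with $\mu\in\Gamma_j$. We write $\mu^-$ and $\mu^+$ for its predecessor and successor in that set $\Gamma_j$, using $\mu$ itself if the neighbor does not exist.

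**Stages.** The stages are $t=0,\dots,57L$. Stage $t=57i+j$, where $0\le j\le56$, has level $i$. For a class $(\alpha,\beta)$ of level $i$, it specifies a *pivot slope* $\nu$, a threshold $w$, and side lengths $\ell^-,\ell^+$.

| $j$ | Purpose | $\nu$ | $w$ | $\ell^-$ | $\ell^+$ |
|---|---|---|---|---|---|
| $0,\dots,27$ | lengthen the left side | $\alpha$ | $d_i$ | $(4+j)d_i$ | $4d_i$ |
| $28,\dots,55$ | lengthen the right side | $\beta$ | $d_i$ | $32d_i$ | $(j-24)d_i$ |
| $56$ | bisect the class | $\frac{\alpha+\beta}2$ | $8d_i$ | $32d_i$ | $32d_i$ |

In every stage,
$$d_i\le w\le8d_i,\qquad \ell^-\ge4w,\qquad\ell^+\ge4w.\tag{4}$$

**Definition 5.2 (Cap).** *A cap consists of a stage $t$, a class $(\alpha,\beta)$ of the level of $t$, a line $\lambda_\mu$ of slope $\mu$ for each distinct $\mu\in\{\alpha,\nu,\beta\}$, and a number $a$ called its* anchor. *Let $p$ be the abscissa where $\lambda_\alpha$ meets $\lambda_\nu$, or $p=a$ if $\nu=\alpha$. Let $q$ be the abscissa where $\lambda_\nu$ meets $\lambda_\beta$, or $q=a$ if $\nu=\beta$. We require $0\le p\le a\le q$.*

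The *function* of a cap is $\varphi=\max\{\lambda_\alpha,\lambda_\nu,\lambda_\beta\}$. It equals $\lambda_\alpha$ to the left of $p$, $\lambda_\nu$ on $[p,q]$, and $\lambda_\beta$ to the right of $q$. The corners of the cap are those of $\varphi$, namely $p$ if $\alpha<\nu$, and $q$ if $\nu<\beta$. The *span* of the cap is $[p-\ell^-,q+\ell^+]$. The cap is *narrow* if $q-p<w$. Its *wedge* is the graph of
$$V(x)=\varphi(a)+\max\{\alpha(x-a),\beta(x-a)\},\qquad a-\ell^-\le x\le a+\ell^+.$$

A *fresh* cap at a point $(x,y)$ has anchor $x$, and all its lines pass through $(x,y)$. It is narrow, and its wedge is the graph of $\varphi$ over its span.

**Definition 5.3 (Summary).** *A summary at a vertex $v$ consists of a collection of caps and a continuous piecewise linear function $G$ on $(-\infty,1]$. The function has finitely many pieces, has slopes in $\Gamma_L$, and has slope $\sigma$ on $(-\infty,0]$. The following must hold, with statements about $G$ restricted to its domain.*

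- **(S1)** *For every cap, $G\le\varphi$ on its span.*
- **(S2)** *If $G$ has a corner at $x<1$, then some cap has a corner at $x$ and satisfies $\varphi(x)=G(x)$.*
- **(S3)** *The graph of $G$ is $E$-certified. For every cap of stage $t$, the wedge is $E_t$-certified and the graph of $\varphi$ over the span is $E_{t+1}$-certified.*
- **(S4)** *For all but finitely many $x<1$, if the slope $\mu$ of $G$ at $x$ has level $j$, then*
$$G(x+y)\le G(x)+\max\{\mu^-y,\mu^+y\}\qquad\text{whenever }|y|\le d_j.$$

Property (S3) controls the error. Properties (S2) and (S4) will control the number of pieces.

The *initial summary* at $v_0$ has $G=g$, with a fresh cap of stage $0$ and class $(\sigma2^k,\sigma2^{k+1})$ at each point $(4k\delta,g(4k\delta))$, $0\le k<K$. Each cap agrees with $g$ on its span, so (S1)–(S3) hold, with the empty path as certificate. Every piece of $g$ has length at least $4\delta$, which gives (S4).

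### 5.3 Operations on Summaries

The first three operations introduce no error.

- **Shift** along an edge $e=(v',v)$: replace $G(x)$ by $G(x-u_e)+r_e$ for $x\le1$, and translate every cap by $(u_e,r_e)$.
- **Union** of two summaries at $v$: take the pointwise minimum of the functions and keep all caps.
- **Discard** a cap that has no corner in $(-\infty,1)$.

Each produces a summary. For Shift, append $e$ to every certificate. The other properties are preserved because $u_e\ge0$. For Union, (S1) and (S3) are immediate and (S2) follows from (∗). Near all but finitely many points, the minimum coincides with one of the two functions, and it is nowhere larger than that function. This gives (S4). A discarded cap is not needed for (S2).

**Merge.** This operation applies to a group of narrow caps with the same stage and class whose anchors lie in one interval $[kw,(k+1)w)$, $k\in\mathbb Z$. Let $A$, $P$ and $B$ be members whose lines of slope $\alpha$, $\nu$ and $\beta$, respectively, are lowest. Choose $A=P$ if $\nu=\alpha$, and $B=P$ if $\nu=\beta$.

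Replace the group by one cap of the same stage and class, with these lowest lines and with the anchor of $P$. Let $\varphi$ be its function and $J=[(k-1)w,(k+2)w]$. Replace $G$ by
$$G'=\min\{G,\varphi\}\ \text{ on }J,\qquad G'=G\ \text{ elsewhere}.$$

Merge does not advance the stage, so the next lemma shows that it can be repeated any number of times under the same error bound. Subscripts refer to members of the group.

**Lemma 5.4.** *Merge produces a summary, and the new cap satisfies*
$$p_A\le p\le p_P\le a\le q_P\le q\le q_B.\tag{5}$$

*Proof.* If $\nu=\alpha$, then $p_A=p=p_P=a$. Otherwise $p=(\lambda_\alpha(0)-\lambda_\nu(0))/(\nu-\alpha)$. Compared with $A$, the line $\lambda_\alpha$ is the same and $\lambda_\nu$ is no higher, so $p\ge p_A$. Compared with $P$, the line $\lambda_\nu$ is the same and $\lambda_\alpha$ is no higher, so $p\le p_P$. The argument for $q$ is symmetric. This proves (5), and shows that the new object is a cap. Also, $\varphi$ is everywhere at most the function of each member.

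Every member is narrow, so its numbers $p$ and $q$ lie in the interior of $J$. Let $I$ be the span of the new cap. By (4),
$$I\supseteq[a-4w,a+4w]\supseteq[(k-3)w,(k+4)w].\tag{6}$$
Thus $I$ extends at least $2w$ beyond each end of $J$.

*Continuity and (S1).* By (5), the interval $[p-\ell^-,p_A]$ lies in the span of $A$, and $\varphi=\varphi_A$ there. Likewise, $[q_B,q+\ell^+]$ lies in the span of $B$, and $\varphi=\varphi_B$ there. By (S1), $G\le\varphi$ on both intervals. Consequently,
$$G'=\min\{G,\varphi\}\ \text{ on all of }I,\qquad G'=G\ \text{ outside }(p_A,q_B).\tag{7}$$
So $G'$ is continuous, is unchanged on $(-\infty,0]$, and satisfies (S1). Its slopes lie in $\Gamma_L$, because bisection stages have level at most $L-1$.

*(S2).* Let $x<1$ be a corner of $G'$. First suppose that $x$ is interior to $I$ and $\varphi(x)\le G(x)$. By (7) and (∗), the new cap has a corner at $x$, and $\varphi(x)=G'(x)$.

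Otherwise $G'=G$ near $x$. Then some old cap $Y$ has a corner at $x$, with $\varphi_Y(x)=G(x)$. If $Y$ belonged to the group, we would have $x\in J$ and $\varphi(x)\le\varphi_Y(x)=G(x)$, which is the first case. So $Y$ is still present.

*(S3).* By (5), $\varphi(a)=\lambda_\nu(a)=\varphi_P(a)$. The new wedge is therefore the wedge of $P$, and it is $E_t$-certified. Over $I\setminus J$, the graph of $\varphi$ inherits certificates of error $E_{t+1}$ from $A$ or $B$.

Now let $x\in J$, so that $|x-a|\le2w$. Define
$$x'=\begin{cases}a+\frac\nu\beta(x-a)&\text{if }x\ge a,\\[2pt] a+\frac\nu\alpha(x-a)&\text{if }x<a.\end{cases}$$
Since $\nu/\alpha\le2$, we have $|x'-a|\le4w$. So $(x',V(x'))$ is a point of the wedge. By construction, $V(x')=\lambda_\nu(x)\le\varphi(x)$. By (3) and (4),
$$0\le x-x'\le\Big(\frac\beta\alpha-1\Big)2w\le2^{-i}\cdot16d_i=16\delta.$$
If $\pi$ certifies $(x',V(x'))$ with error $E_t$, then
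$$r(\pi)+g(x-E_{t+1}-u(\pi))\le r(\pi)+g(x'-E_t-u(\pi))\le V(x')\le\varphi(x).$$
So $\pi$ certifies $(x,\varphi(x))$ with error $E_{t+1}$. As $E_{t+1}\le E$, the graph of $G'$ is $E$-certified.

*(S4).* Where $G'$ coincides locally with $G$, the property persists because $G'\le G$. Apart from finitely many points, every other $x$ lies in $J$, and $G'$ coincides near $x$ with a line of $\varphi$. Let $\mu$ be the slope of that line and $j$ its level.

If $\mu\in\{\alpha,\beta\}$, then $j\le i$, and $\Gamma_j\subseteq\Gamma_i$ gives $[\alpha,\beta]\subseteq[\mu^-,\mu^+]$. If $\mu$ is the midpoint, then $j=i+1$ and $[\alpha,\beta]=[\mu^-,\mu^+]$. In both cases $d_j\le2w$. For $|y|\le d_j$, Eqn. (6) gives $x+y\in I$. Hence
$$G'(x+y)\le\varphi(x+y)\le\varphi(x)+\max\{\alpha y,\beta y\}\le G'(x)+\max\{\mu^-y,\mu^+y\}.\qquad∎$$

**Promote.** This operation applies to a cap of stage $t<57L$ that is not narrow. It leaves $G$ unchanged and replaces the cap by fresh caps of stage $t+1$:

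- one of class $(\alpha,\nu)$ at $(p,\varphi(p))$, if $\alpha<\nu$;
- one of class $(\nu,\beta)$ at $(q,\varphi(q))$, if $\nu<\beta$.

**Lemma 5.5.** *Promote produces a summary.*

*Proof.* The table gives the new spans. If $\nu=\alpha$, the span is $[q-\ell^--w,\,q+\ell^+]$. If $\nu=\beta$, it is $[p-\ell^-,\,p+\ell^++w]$. After a bisection stage, the new classes have level $i+1$ and the side lengths are $4d_{i+1}=w$, so the spans are $[p-w,p+w]$ and $[q-w,q+w]$.

Since $q-p\ge w$, each new span lies in the old span, and the new cap agrees with $\varphi$ on it. This gives (S1). It also shows that each new wedge is $E_{t+1}$-certified, which gives (S3). Each corner of the old cap is a corner of a new cap at the same height, so (S2) holds. Property (S4) concerns only $G$. ∎

### 5.4 Additive Approximation

**Algorithm 1** BLP-Additive

```
1: Give v0 the initial summary
2: for each vertex v ≠ v0, in topological order, do
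3:    for each edge e = (v', v) do
4:       Shift a copy of the summary at v' along e
5:       Take its Union with the current summary at v, if there is one
6:       for t = 0, ..., 57L do
7:          Discard the caps of stage t that have no corner left of 1
8:          Group the other caps of stage t by class and by floor(a/w)
9:          Merge each group; Promote the result if it is not narrow
10:      Store the result as the current summary at v
11: At v*, find the largest x ≤ 1 with G(x) ≤ C
12: return a path that certifies (x, G(x)) with error E
```

Fresh caps are narrow, and line 9 leaves only narrow caps in stage $t$. So Merge is always applied to narrow caps.

No promotion is requested in the last stage. There $\nu=\alpha$ and $w=d_L=1$. After line 7 every member has $q<1$, so by (5) the merged cap has $0\le p\le q<1$ and is narrow.

A narrow cap that survives line 7 has its anchor in $[0,1+w)$. In a stage of level $i$, the number of groups is therefore at most
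$$K2^i\,(1/w+2)\le K2^i\,(2^{L-i}+2)\le3K2^L.$$
Hence both the number of merges per edge and the number of caps in a stored summary are at most
$$\kappa\triangleq3K2^L(57L+1).$$

By (S2), this bounds the number of corners of $G$. We must also count the breakpoints at which the slope decreases.

**Lemma 5.6.** *In a summary with at most $\kappa$ caps, $G$ has $O(L^2K2^L)$ maximal linear pieces.*

*Proof.* Since $G$ is linear on $(-\infty,0]$, it suffices to consider $[0,1]$. Fix a level $j\in\{0,\dots,L\}$. Cut $[0,1]$ into $2^{L-j}$ *windows* of length $d_j$, and cut the windows into *runs* at the corners of $G$. By (S2) there are at most $2^{L-j}+2\kappa$ runs.

A *fragment* is a maximal linear piece of $G$ within a run whose slope has level $j$. Its *rank* is the position of that slope in $\Gamma_j$. Since $G$ is concave on each run, ranks strictly decrease along a run.

Take two fragments in one window, with slopes $\mu$ and $\mu'$ from left to right. Choose interior points $x<x'$ of these fragments at which (S4) holds. Applying it at both points gives
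$$(\mu')^-\le\frac{G(x')-G(x)}{x'-x}\le\mu^+.$$
So within a window, a later rank exceeds an earlier rank by at most two.

Call a fragment a *record* if its rank is smaller than all earlier ranks in its window. A window has at most $|\Gamma_j|=K2^j+1$ records.

Each run has at most three fragments that are not records. Indeed, if no fragment precedes the run in its window, then all fragments of the run are records. Otherwise, let $k$ be the least rank preceding the run in its window. The non-records of the run then have distinct ranks in $\{k,k+1,k+2\}$.

The number of fragments of level $j$ is thus at most
$$2^{L-j}(K2^j+1)+3(2^{L-j}+2\kappa)=O(LK2^L).$$
Summing over the $L+1$ levels proves the lemma. ∎

**Lemma 5.7.** *Algorithm 1 returns a feasible path of reward at least $\min\{\mathrm{OPT},1\}-\epsilon$ in time $O\big(\frac m\epsilon\Lambda^2\log^3\frac\Lambda\epsilon\big)$.*

*Proof.* *Correctness.* We have $W_{v_0}=g$ and, for $v\ne v_0$,
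$$W_v(x)=\min_{e=(v',v)}\big[W_{v'}(x-u_e)+r_e\big].$$
Lines 4 and 5 follow this recurrence, and no other operation increases $G$. By induction, the final function at each vertex $v$ is at most $W_v$. By Sec. 5.3 it belongs to a summary. Thus the path in line 12 exists by (S3), and Lemma 5.1 gives the guarantee.

*Time per edge.* Let $Q=L^2K2^L$. Lines 4–9 handle at most $4\kappa$ caps before merging: at most $2\kappa$ come from the two summaries, and at most $2\kappa$ from promotions. Grouping them by sorting, and then merging and promoting, takes $O(\kappa\log\kappa)$ time.

These steps never inspect $G$, so we postpone all changes to $G$ until line 10. On $[0,1]$, the new function is the lower envelope of the pieces of the two input functions and of at most three segments per merge. By Lemma 5.6 these are $O(Q)$ segments. The lower envelope of $N$ line segments can be computed deterministically in $O(N\log N)$ time [Hershberger, 1989]. We then join adjacent collinear pieces. Each edge therefore costs $O(Q\log Q)$.

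*Recovering the path.* Keep every function and cap that is created, with pointers to the objects it came from. The proofs of (S3) derive the certificate of a point from that of a *single* point on an earlier object. We follow this chain backward.

- For a point on a stored function, scan the $O(Q)$ segments of its envelope and choose one containing the point. This leads to an input function or to a merged cap.
- For a point on a merged cap or its wedge, Lemma 5.4 gives a point on $A$, on $B$, or on the wedge of $P$.
- A point on a cap created by Promote, or on its wedge, lies on the promoted cap.
- For a point on a shifted object, undo the translation and record the edge.

The chain ends in the initial summary, and the recorded edges form the certificate. It moves backward through the execution, so it enters the processing of each edge at most once. There it makes at most one scan and $O(L)$ further steps.

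The total time is $O(mQ\log Q)$. By (1), $Q=O(\epsilon^{-1}\Lambda^2\log^2(\Lambda/\epsilon))$, which gives the stated bound. ∎

### 5.5 FPTAS

**Theorem 5.8.** *MPKP, on trees of any depth and with or without mandatory nodes, has a deterministic FPTAS that runs in time*
$$O\Big(\frac n\epsilon\,\Lambda^2\log^4\frac{n\Lambda}\epsilon\Big)\subseteq O\Big(\frac n\epsilon\,\Lambda^6\Big).$$
*The same holds for BLP with $m$ in place of $n$.*

*Proof.* By Lemma 3.2 it suffices to treat BLP. In $O(m)$ time, compute the least risk from $v_0$ to each vertex and from each vertex to $v_*$. If no feasible path exists, report this. Otherwise delete every edge and vertex that lies on no feasible path.

Let $u^*$ be the largest remaining edge reward, so that $u^*\le\mathrm{OPT}\le mu^*$. If $u^*=0$, return a path of least risk. Otherwise, for each $X=2^ju^*$ with $0\le j\le\lceil\log_2m\rceil$, divide all rewards by $X$ and run Algorithm 1 with accuracy $\epsilon/2$. Every run returns a feasible path, and we output the best one.

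The least of these values $X$ with $X\ge\mathrm{OPT}$ satisfies $X\le2\,\mathrm{OPT}$. By Lemma 5.7, that run returns a path of original reward at least $\mathrm{OPT}-\epsilon X/2\ge(1-\epsilon)\mathrm{OPT}$. There are $O(\log(m+1))$ runs, which gives the time bound. ∎

**Remark 1 (Size of the numbers).** Suppose the rewards given to Algorithm 1 are multiples of $1/R$. Then every line whose slope has level $j$ has an intercept that is a multiple of $\sigma\delta2^{-j}/R$. This holds initially and is preserved by Shift. The only other new lines are the pivot lines of fresh caps in bisection stages, and each is the average of two lines of smaller level. Breakpoints and anchors are intersections of such lines. All numbers therefore have $O(\Lambda+\log R)$ bits.

**Remark 2 (Very long risks).** The dependence on $\log C$ disappears if the budget may be exceeded by a factor $1+\eta$, where $0<\eta\le1$. For $C>0$, use the budget $\bar C=\lceil n/\eta\rceil$ and the risks $\lfloor r_j\bar C/C\rfloor$. Feasible plans remain feasible, the returned plan has true risk at most $(1+\eta)C$, and $\Lambda=O(\log\frac n{\epsilon\eta})$.

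Combining Theorem 5.8 with Lemma 3.1 gives the result for planning.

**Corollary 5.9.** *Let $D$ be as in Lemma 3.1. Constant-horizon (C)C-POMDP has a deterministic FPTAS that runs in time*
$$O\Big(|\mathcal A|^h|\mathcal O|^{h-1}\Big(|\mathcal S|^2+\frac1\epsilon\log^6\frac{|\mathcal A||\mathcal O|D(C'+2)}\epsilon\Big)\Big),$$
*with $C'=1$ for CC-POMDP. The same bound holds if plans must cover the full horizon.*

The term with $|\mathcal S|^2$ is the cost of computing the coefficients. The bound of Khonji *et al.* [2019], which leaves out that cost, is $O(|\mathcal A|^{3h}|\mathcal O|^{3(h-1)}/\epsilon)$.

**Corollary 5.10.** *For $n$ items with integer weights and capacity $C$, the 0-1, multiple-choice and out-tree precedence-constrained knapsack problems have deterministic approximation schemes that run in time $O(n\Lambda^6/\epsilon)$.*

*Proof.* For multiple-choice knapsack, place one And node of zero reward and risk under the root. Give it one Or child per group of items, with the items of that group as children. The 0-1 problem is the case of singleton groups. For an out-tree of items, insert an Or node above each item. Then apply Theorem 5.8. ∎

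## 6 Conclusion

We reduced the time needed to approximate MPKP, and with it constant-horizon (C)C-POMDP, from $O(n^3/\epsilon)$ to $n/\epsilon$ times a polylogarithmic factor in $n$, $1/\epsilon$ and $C$. The algorithm is deterministic and never exceeds the budget. Under SETH, the exponents of both $n$ and $1/\epsilon$ are optimal. We leave open whether the dependence on $\log C$ can be removed without relaxing the budget.
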